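# Asymptotically exact tail estimates for the supremum of a Vapnik–Červonenkis class of sums of small i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider $[0,1]$-valued functions of mean at most $\rho$ whose subgraphs have Vapnik–Červonenkis dimension at most $d$. We determine how likely it can be that one of their sums over $n$ i.i.d. points reaches an integer $u>d$. Put $\lambda=\binom nd\binom{n-d}{u-d}\rho^{u-d}$. For fixed $d$ and $n\rho\to0$ the worst-case probability is $(1+o(1))(1-e^{-\lambda})$, uniformly in $u$. For $u\ge2d$ and $\rho\le n^{-200}$ it equals $\lambda$ up to a relative error $4n^{-99}$, for every $d$. We construct asymptotically extremal classes, which show how far the constants in a theorem of Major can be improved. We also obtain a fractional Helly theorem with the optimal leading constant for families of bounded dual dimension.

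## 1. The problem and the reasons for studying it

**The problem.** Let $\xi_1,\dots,\xi_n$ be independent with common distribution $\mu$. Let $\mathcal F$ be a finite or countable class of measurable functions with $0\le f\le1$ and $\int f\,d\mu\le\rho$, and put $S_n(f)=\sum_{j=1}^nf(\xi_j)$. Suppose that $\mathcal F$ has dimension at most $d$, as defined in Section 3. Find

$$Q(d,n,u,\rho)=\sup P\Big(\sup_{f\in\mathcal F}S_n(f)\ge u\Big),$$

where the outer supremum runs over all such measures and classes. Throughout, $1\le d<u\le n$ are integers, and

$$r=u-d,\qquad \lambda=\binom nd\binom{n-d}{r}\rho^r=\binom nu\binom ud\rho^r .$$

One special case is basic. Call some points *covered* by a class of sets if they all lie in one of its members. Let $A(d,k,\rho)$ be the supremum of the probability that $k$ independent points are covered, over countable classes of dimension at most $d$ whose sets have measure at most $\rho$.

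**Remark.** We want these quantities up to a factor $1+o(1)$. This requires an extremal class and an upper bound that loses no constant factor.

**Motivation 1.** Suppose that a countable class of functions bounded by 1 has $L_1(\nu)$-covering numbers at most $D\varepsilon^{-L}$ for all probability measures $\nu$ and all $0<\varepsilon\le1$, where $D,L\ge1$. Major [15] proved that if $n\ge2$ and $\int|f|\,d\mu\le\rho\le n^{-200}$ for all its members, then

$$P\Big(\sup_f|S_n(f)|\ge u\Big)\le D\rho^{u/50}\qquad\text{for }u>41L. \tag{1.1}$$

By Haussler's theorem [8], a class of dimension $d$ satisfies the covering condition with $L=d$ and $D=e(d+1)(2e)^d$. Major reads (1.1) as saying that general classes behave like the class of $d$-point subsets of a large finite set. He also suggests that the constants could be improved. We examine how far both statements can be taken.

**Motivation 2.** If points and sets exchange roles, a bound on $A(d,k,\rho)$ becomes a fractional Helly theorem. Such a theorem says that if a proportion $\alpha$ of the $k$-tuples of a family intersect, then some point lies in a proportion $\beta$ of its members. Matoušek [16] proved one with $k=d+1$ for families of dual dimension $d$. See [3, 11] for recent developments. We know of no earlier determination of the leading term of the best $\beta$.

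## 2. The convex version of the problem, and a comparison with our case

For convex sets the exact answer is known.

**Theorem (Kalai [12], Eckhoff [4]).** *Take $m$ convex sets in $\mathbb R^d$, with no point in more than $s$ of them, where $d\le s\le m$. Then at most $\sum_{j\le d}\binom{m-s+d}{j}\binom{s-d}{k-j}$ of their $k$-tuples intersect. This bound is sharp.*

If $m\to\infty$ and $s/m\to\rho$, the bound on the proportion of intersecting $k$-tuples tends to $P(\mathrm{Bin}(k,\rho)\ge k-d)$. For small $\rho$ this is about $\binom kd\rho^{k-d}$. Vapnik–Červonenkis classes need not satisfy any Helly theorem, so this result does not transfer to them. Two standard approaches are available.

**Approach 1.** Add further sample points and count traces, as in [13, 16]. Combined with the Frankl–Pach bound $\binom md$ on the number of traces of a given size $k>d$ on $m$ points [6], this gives

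$$A(d,d+r,\rho)\le r!\,(e/r)^r\binom{d+r}d\rho^r .$$

The extra factor is $e$ for $r=1$ and grows like $\sqrt{2\pi r}$. Theorem B below shows that a loss is unavoidable in estimates that use only a polynomial bound on the number of traces and are linear in its coefficient.

**Approach 2.** Use sample compression [14]. Suppose that every covered sample has $d$ points such that each set containing them contains the whole sample. Then a union bound gives exactly $\binom kd\rho^{k-d}$. This property holds in intersection-closed classes [10]. It fails already for the complements of singletons, which form a class of dimension 1.

We show that, for small sets, the samples on which it fails make a contribution of lower order.

## 3. The results

**Definition for sets.** A *trace* of a class $\mathcal C$ on the points $x_1,\dots,x_m$ is an index set $\{i:x_i\in C\}$ with $C\in\mathcal C$. The points are *shattered* if all $2^m$ index sets are traces. The *dimension* of $\mathcal C$ is the largest number of points that can be shattered.

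**Definition for functions.** The dimension of $\mathcal F$ is that of the class of subgraphs $\{(x,t):0<t<f(x)\}$, $f\in\mathcal F$. For indicator functions the two definitions agree.

**Main theorem.**

*(a) If $n\rho\le1/8$, then $Q(d,n,u,\rho)\le(1+4n^{7/2}\rho)\lambda$. If also $u\ge2d$, then $Q(d,n,u,\rho)\ge(1-4n\sqrt\rho)\lambda$.*

*(b) For fixed $d$,*

$$Q(d,n,u,\rho)=(1+o(1))(1-e^{-\lambda})\qquad\text{as }n\rho\to0,$$

*uniformly in the integers $d<u\le n$.*

*The lower bounds need only finite classes of sets on finite spaces.*

The upper bounds will follow from the next result.

**Theorem A.** *Let $d,r\ge1$, $k=d+r$ and $0<\rho<1/(d+1)$. Then*

$$(1-\rho)^d\le\frac{A(d,k,\rho)}{\binom kd\rho^r}\le1+\frac{e\,r^{3/2}d(d+1)\rho}{1-(d+1)\rho}. \tag{3.1}$$

*For $r=1$ the right-hand side may be replaced by $1/(1-(d+1)\rho)$. For fixed $d$ the ratio tends to 1 as $\rho\to0$, uniformly in $k$.*

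In [15] a Vapnik–Červonenkis class is described by a bound $Bm^K$ on its number of traces. That description leads to a different sharp constant. Write $\Pi_t$ for a Poisson variable of mean $t$.

**Theorem B.** *Fix a real $K\ge1$ and integers $n\ge u>K$. Let $R(\rho)$ be the supremum of $B^{-1}P(\sup_{C\in\mathcal C}S_n(1_C)\ge u)$. It is taken over all $B\ge1$, all countable classes with at most $Bm^K$ traces on any $m\ge1$ points, and all $\mu$ with $\mu(C)\le\rho$ for $C\in\mathcal C$. Then*

$$\lim_{\rho\to0}\frac{R(\rho)}{\rho^{u-K}}=\binom nu c(K,u),\qquad c(K,u)=\min_{t>0}\frac{t^K}{P(\Pi_t\ge u)} .$$

A class of dimension $d$ has at most $(1+o(1))m^d/d!$ traces. So the number to compare with $\binom ud$ is $c(d,u)/d!$. It is strictly larger, because $t^d/d!=E\binom{\Pi_t}d>\binom udP(\Pi_t\ge u)$. For $d=1$ and $u=2$ the two numbers are $2$ and about $3.35$.

## 4. Examples that explain the results

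**Example 1: Major's model is not extremal.** Take the subsets with at most $d$ elements of an $N$-point set with the uniform measure, so that $\rho=d/N$. The supremum reaches $d+1$ exactly when two sample points coincide. For fixed $n$ and $N\to\infty$ this has probability asymptotic to $\binom n2\rho/d$. That is smaller than $\lambda$ by the factor $2\binom{n-2}{d-1}$.

**Example 2: a common kernel.** This is the analogue of the extremal convex family. On $\{0,1,\dots,N\}$ give the point $0$ mass $\rho-d/N$, and spread the remaining mass evenly. Take the sets $\{0\}\cup T$ with $|T|\le d$. They have measure at most $\rho$, and the dimension is at most $d$.

A sample of size $k=d+r$ is covered if $r$ of its points equal $0$. Letting $N\to\infty$ gives $A(d,k,\rho)\ge P(\mathrm{Bin}(k,\rho)\ge r)$. This proves the lower bound in (3.1).

**Example 3: the convex bound can be exceeded.** Replace $0$ by three points $a_1,a_2,a_3$, each of mass $(\rho-d/N)/2$. For $T\subset\{1,\dots,N\}$ take the sets $T\cup\{a_1,a_2\}$ with $|T|\le d$, and the sets $T\cup\{a_i,a_j\}$ with $i\ne j$ and $|T|\le d-1$.

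No set avoids two of the $a_i$. Moreover, $d$ of the other points lie in only one set, and $d+1$ of them lie in none. Hence the dimension is at most $d$. Counting the samples with exactly one or two entries among the $a_i$, and letting $N\to\infty$, we get for fixed $d$

$$A(d,d+1,\rho)\ge(d+1)\rho-\frac34\binom{d+1}2\rho^2+O(\rho^3).$$

For small $\rho$ this exceeds the convex bound $1-(1-\rho)^{d+1}$. So the agreement with the convex case ends after the leading term.

**Example 4: the extremal class.** For $n>u$ Example 2 is not enough, because different $d$-tuples share the same kernel. We make the kernel depend on the $d$-tuple without raising the dimension.

Let $q$ be a prime, $V=\mathbb F_q^{d+1}$ and $X=V\times\{0,1,\dots,N\}$. Call a point $(v,l)$ *inner* if $l=0$ and *outer* otherwise. Under $\mu$ the two coordinates are independent and $v$ is uniform. The second coordinate is $0$ with probability $\eta$ and is otherwise uniform. For every set $T$ of $d$ outer points with linearly independent vectors, let $H_T$ be the hyperplane spanned by these vectors, and put

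$$C_T=T\cup(H_T\times\{0\}).$$

Then $\mu(C_T)\le\eta/q+d/N$.

This class has dimension at most $d$. Indeed, take $d+1$ points in some $C_T$. Their vectors satisfy a nontrivial linear relation. The outer points have independent vectors, so the relation involves an inner point $x$. Every $C_{T'}$ that contains the other $d$ points then contains $x$. Hence the points are not shattered.

Call a hyperplane *successful* if it is spanned by the vectors of $d$ outer sample points and contains the vectors of at least $r$ inner sample points. If there is one, the supremum is at least $u$. The probability of this event is continuous in $\eta$ and does not depend on $N$. Taking $\eta\uparrow q\rho$ and $N$ large, we obtain, whenever $q\rho\le1$,

$$Q(d,n,u,\rho)\ge P(\text{some hyperplane is successful}),\qquad\text{computed with }\eta=q\rho. \tag{4.1}$$

## 5. What the results imply

**Corollary 1.** *In Major's theorem (1.1), with the other assumptions unchanged, $1/50$ cannot be replaced by a number larger than $\frac{199}{200}-\frac1{41}$. Nor can $41$ be replaced by a number smaller than $\frac{200}{199}$, whatever positive constant replaces $1/50$.*

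*Proof.* Fix $L=d$ and $u$, put $\rho=n^{-200}$, and let $n\to\infty$. Haussler's value of $D$ stays fixed, and $\lambda\sim\rho^{199u/200-d}/(d!\,r!)$. For the first claim apply part (b) of the Main theorem with $u=41d+1$, and then let $d\to\infty$. For the second take $u/d$ just below $200/199$. Then $\lambda\to\infty$, so $Q\to1$. ∎

For classes of dimension $d$ and integer $u$ these are the true limits, since part (a) gives $Q\le2\rho^{199u/200-d}$ when $\rho\le n^{-200}$.

**Corollary 2.** *Let $A_1,\dots,A_m$, $m>d$, be subsets of a set, no $d+1$ of which have a Venn diagram with all $2^{d+1}$ cells nonempty. If at least $\alpha\binom m{d+1}$ of their $(d+1)$-tuples intersect, where $\alpha>0$, then some point lies in at least*

$$\frac{\alpha}{(1+\alpha)(d+1)}\,m$$

*of the sets.*

*Proof.* Take the uniform measure on $\{1,\dots,m\}$ and the sets $C_y=\{i:y\in A_i\}$. They form a class of dimension at most $d$. Let $\rho$ be their largest measure and put $w=(d+1)\rho$. We may assume $w<1$.

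A sample of $d+1$ independent indices can be completed to a uniform $(d+1)$-element subset. So it is covered with probability at least $\alpha$. Theorem A gives $\alpha\le w/(1-w)$, which is the claim. ∎

Split the point $0$ in Example 2 into many points. This shows that, for large $m$, the coefficient of $m$ cannot exceed $1-(1-\alpha)^{1/(d+1)}$. Thus Corollary 2 is optimal up to a factor $1+O(\alpha)$ as $\alpha\to0$, uniformly in $d$.

## 6. The proof of Theorem A

We use two known facts about a family $\mathcal B$ of subsets of $\{1,\dots,m\}$ of dimension at most $d$.

- It has at most $\sum_{j\le d}\binom mj$ members (Sauer's lemma [18]).
- At most $d|\mathcal B|$ unordered pairs of its members differ in exactly one element (Haussler, Littlestone and Warmuth [9]; see also [8]).

By monotone convergence we may assume that $\mathcal C$ is finite and nonempty. Fix an ordering of it. We refer to sample points by their indices, so repeated points cause no difficulty.

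For a covered index set $J$, let $\mathrm{cl}(J)$ be the intersection of all sets of $\mathcal C$ that contain the points $\xi_j$, $j\in J$. It has measure at most $\rho$ and grows with $J$. Call a covered set $I$ *reducible* if some $J\subset I$ with $|J|\le d$ has $\xi_i\in\mathrm{cl}(J)$ for all $i\in I$. Call the other covered sets *irreducible*.

Let $\alpha_k$ and $\beta_k$ be the probabilities that $\{1,\dots,k\}$ is covered and irreducible, respectively. When $|I|\ge d$ we can enlarge $J$ to exactly $d$ elements. Hence

$$\alpha_k\le\binom kd\rho^r+\beta_k. \tag{6.1}$$

We first bound $\beta_{d+1}$. The proof sorts tuples by a maximal missing trace, as is done in work on the Frankl–Pach problem [2]. It then uses the classical branching argument for counting transversals [5].

**Lemma 6.1.** *If $(d+1)\rho<1$, then $\beta_{d+1}\le d(d+1)\rho^2/(1-(d+1)\rho)$.*

*Proof.* Suppose that $I=\{1,\dots,d+1\}$ is irreducible. It is not shattered, so there is a minimal $U\subset I$ for which $I\setminus U$ is not a trace on these points.

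The set $U$ is not empty, because $I$ is covered. If $U=\{i\}$, then $\xi_i\in\mathrm{cl}(I\setminus\{i\})$ and $I$ is reducible. So $l=|U|\ge2$.

We list the elements of $U$ one by one. Given $i_1,\dots,i_{j-1}$ with $j\le l$, let $C_j$ be the first set that contains the points indexed by $I\setminus U$ and avoids $\xi_{i_1},\dots,\xi_{i_{j-1}}$. It exists by the minimality of $U$. Since $I\setminus U$ is not a trace, $C_j$ contains $\xi_{i_j}$ for some new index $i_j\in U$.

Now fix a sequence $i_1,\dots,i_l$ of distinct indices, and with it $U$. The set $C_j$ depends only on the points outside $U$ and on $\xi_{i_1},\dots,\xi_{i_{j-1}}$. So the probability that every $C_j$ exists and contains $\xi_{i_j}$ is at most $\rho^l$. There are at most $d(d+1)^{l-1}$ sequences of length $l\ge2$. Summing over $l$ proves the lemma. ∎

The next lemma is the main step. It controls irreducible sets of all sizes by those of size $d+1$.

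**Lemma 6.2.** *Let $b_m$ be the expected number of irreducible traces on $\xi_1,\dots,\xi_m$. Then $b_m\le(d+1)\binom m{d+1}\beta_{d+1}$.*

*Proof.* Clearly $b_m=0$ for $m\le d$. Let $m>d$, and let $\mathcal B$ be the family of irreducible traces. For each index $i$, let

- $\mathcal B_i$ be the family of irreducible traces on the sample without $\xi_i$;
- $e_i$ be the number of pairs in $\mathcal B$ that differ only in $i$;
- $c_i$ be the number of $I\in\mathcal B$ for which $I\setminus\{i\}$ is reducible.

Deletion of $i$ maps the members of $\mathcal B$ not counted by $c_i$ into $\mathcal B_i$. Two of them have the same image only if they form a pair counted by $e_i$. Therefore

$$|\mathcal B|\le|\mathcal B_i|+e_i+c_i. \tag{6.2}$$

We claim that $c_i$ is at most the number of irreducible $(d+1)$-sets containing $i$. Let $I$ be counted by $c_i$. Then $i\in I$ and $|I|>d$. Choose a $d$-element set $J\subset I\setminus\{i\}$ whose closure contains all points of $I\setminus\{i\}$, and put $S=J\cup\{i\}$. Then $\mathrm{cl}(S)$ contains all points of $I$.

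If $S$ were reducible by a subset $J'$, every set containing the points of $J'$ would contain those of $S$, and hence those of $I$. This is impossible, so $S$ is irreducible. The set of $\mathcal C$ whose trace is $I$ contains $\mathrm{cl}(S)$, so $I=\{j:\xi_j\in\mathrm{cl}(S)\}$. Thus $S$ determines $I$, and the claim follows.

Sum (6.2) over $i$, use $\sum_ie_i\le d|\mathcal B|$, and take expectations. We get

$$(m-d)b_m\le m\,b_{m-1}+(d+1)\binom m{d+1}\beta_{d+1}.$$

Since $(m-d)\binom md=m\binom{m-1}d=(d+1)\binom m{d+1}$, this says that

$$\frac{b_m}{\binom md}\le\frac{b_{m-1}}{\binom{m-1}d}+\beta_{d+1}.$$

Induction from $b_d=0$ gives $b_m\le(m-d)\binom md\beta_{d+1}$, as required. ∎

For large $k$ we use a form of Approach 1. It needs no assumption on the dimension. Let $\Delta(m)$ be the largest number of traces on $m$ points.

**Lemma 6.3.** *For all $z>0$ and $k\ge1$, we have $\alpha_k\,P(\Pi_{z\rho}\ge k)\le\rho^k\,E\Delta(\Pi_z)$.*

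*Proof.* Let $a_j(C)$ be the probability that $C$ is the first set containing $\xi_1,\dots,\xi_j$. Then $\alpha_k=\sum_Ca_k(C)$, and $a_j(C)\ge a_k(C)\mu(C)^{j-k}$ for $j\ge k$.

In a sample of size $\Pi_z$, count the index sets that equal the trace of the first set covering them. This gives

$$E\Delta(\Pi_z)\ge\sum_C\sum_{j\ge k}\frac{z^j}{j!}a_j(C)e^{-z\mu(C)}\ge\sum_{C:\,\mu(C)>0}a_k(C)\frac{P(\Pi_{z\mu(C)}\ge k)}{\mu(C)^k}.$$

The function $t^{-k}P(\Pi_t\ge k)=\frac1{(k-1)!}\int_0^1s^{k-1}e^{-ts}ds$ is decreasing. So we may replace $\mu(C)$ by $\rho$ in the last fraction. ∎

*Proof of Theorem A.* The lower bound is Example 2. For $r=1$ both upper bounds follow from (6.1) and Lemma 6.1.

Let $r\ge2$. An irreducible $k$-set is a trace if the first set covering it avoids the other sample points. Hence $b_m\ge\binom mk\beta_k(1-\rho)^{m-k}$. Combine this with Lemma 6.2 and average over $m=\Pi_z$:

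$$\frac{z^k}{k!}e^{-\rho z}\beta_k\le\frac{z^{d+1}}{d!}\beta_{d+1}.$$

Choose $z=(r-1)/\rho$, and use $s!\le e\sqrt s\,(s/e)^s$ with $s=r-1$. We obtain

$$\beta_k\le\binom kd\,r!\Big(\frac{e\rho}{r-1}\Big)^{r-1}\beta_{d+1}\le e\,r^{3/2}\binom kd\rho^{r-1}\beta_{d+1}.$$

Together with (6.1) and Lemma 6.1 this proves (3.1).

Finally fix $d$. Sauer's lemma gives $E\Delta(\Pi_z)\le\sum_{j\le d}z^j/j!$. Lemma 6.3 with $z\rho=k+k^{2/3}$ then yields $\alpha_k\le(1+o(1))\binom kd\rho^{r}$ as $k\to\infty$, uniformly in $\rho\le1$. Bounded $k$ are handled by (3.1). This proves the uniform convergence. ∎

## 7. The proof of the Main theorem

We write $Q=Q(d,n,u,\rho)$. The first lemma passes from sets to functions by a convex comparison with Bernoulli variables, in the spirit of Bentkus [1].

**Lemma 7.1.** *Put $\Lambda_v=\binom nvA(d,v,\rho)$. Then*

$$Q\le\min\Big\{\Lambda_u,\ 1-e^{-\Lambda_u}+\frac{u^2\Lambda_u^2}n\Big\}+\sum_{v=u+1}^n\Lambda_v .$$

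*Proof.* Let $U_j$ be independent uniform variables on $(0,1)$, independent of the sample. Let $M$ be the largest number of pairs $(\xi_j,U_j)$ in one subgraph. The subgraphs have measure at most $\rho$, so $P(M\ge v)\le\Lambda_v$.

Since $E(M\mid\xi_1,\dots,\xi_n)\ge\sup_fS_n(f)$, the conditional expectation of $(M-u+1)_+$ is at least 1 whenever $\sup_fS_n(f)\ge u$. Therefore

$$P\Big(\sup_fS_n(f)\ge u\Big)\le E(M-u+1)_+=\sum_{v\ge u}P(M\ge v).$$

It remains to prove the second bound on $P(M\ge u)$. Let $\pi_m$ be the probability that no $u$ of the first $m$ pairs are covered. Put $a_m=\binom m{u-1}A(d,u,\rho)$ for $0\le m<n$. Then $\sum_ma_m=\Lambda_u$ and $a_m\le u\Lambda_u/n$.

For $m\ge u-1$ we have $\pi_m-\pi_{m+1}\le a_m\pi_{m-u+1}$. Indeed, the new pair must be covered together with $u-1$ earlier ones, while the other earlier pairs contain no covered $u$-set. It follows that $\pi_{m-u+1}\le\pi_m+u(u-1)\Lambda_u/n$. Using $1-a\ge e^{-a}-a^2$, we get

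$$\pi_{m+1}\ge e^{-a_m}\pi_m-a_mu^2\Lambda_u/n.$$

Iteration from $\pi_{u-1}=1$ gives $\pi_n\ge e^{-\Lambda_u}-u^2\Lambda_u^2/n$. ∎

We turn to Example 4 with $\eta=q\rho$. A uniform vector lies in a given hyperplane with probability $1/q$. For two different hyperplanes these events are independent.

**Lemma 7.2.** *For every prime $q$ with $q\rho\le1$,*

$$Q\ge\lambda\Big(1-dq\rho-\frac nq-n^d\Big(\frac1q+n\rho\Big)^r\Big).$$

*Proof.* Take disjoint index sets $J$ and $I$ of sizes $d$ and $r$. Let $F_{J,I}$ be the event that

- the points of $J$ are outer and span a hyperplane $H$;
- the points of $I$ are inner and have their vectors in $H$;
- no other sample point has its vector in $H$.

With probability at least $1-1/q$, $d$ uniform vectors of $V$ are linearly independent. So

$$P(F_{J,I})\ge(1-\eta)^d(1-1/q)^n\rho^r.$$

Condition on $F_{J,I}$ and on the points of $J$. Fix a $d$-set $J'$ disjoint from $I$, condition on its points as well, and suppose that they are outer and span a hyperplane $H'\ne H$. The remaining points are still independent. Each point of $I$ has its vector in $H'$ with probability $1/q$. Each of the others is inner with its vector in $H'$ with probability $\rho$. So $H'$ is successful with probability at most

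$$\sum_{j=0}^r\binom rjq^{-j}\binom n{r-j}\rho^{r-j}\le\Big(\frac1q+n\rho\Big)^r.$$

There are at most $n^d$ choices of $J'$. The events "$F_{J,I}$ occurs and $H$ is the only successful hyperplane" are pairwise disjoint. Add their probabilities and apply (4.1). ∎

**Lemma 7.3.** *Let $d$ be fixed, $n\to\infty$, $n\rho\to0$, $u=O(\log n)$ and $\lambda=O(1)$. Then $Q\ge1-e^{-\lambda}-o(\lambda)$.*

*Proof.* We need a form of Newman's inequality [17]. If $E_1,\dots,E_s$ are increasing events determined by independent variables, then

$$P(\text{no }E_i\text{ occurs})\le\prod_i(1-P(E_i))+\sum_{i<j}\mathrm{Cov}(1_{E_i},1_{E_j}). \tag{7.1}$$

To see this, put $W=\sum_{i<s}1_{E_i}$. The variable $W-1_{\{W\ge1\}}$ is increasing, and increasing functions of independent variables have nonnegative covariance [7]. Hence $\mathrm{Cov}(1_{\{W\ge1\}},1_{E_s})\le\mathrm{Cov}(W,1_{E_s})$, and (7.1) follows by induction.

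Put $\eta_0=\sqrt{n\rho}+n^{-1/2}$ and choose a prime $q\in[\eta_0/\rho,2\eta_0/\rho]$. Then $\eta\to0$ and $n/q\to0$. First take a sample of size $\Pi_m$, where $m=n-n^{2/3}$. Since $u=O(\log n)$, we have $m^u\rho^r/(d!\,r!)\sim\lambda$.

The event $E_H$ that $H$ is successful is increasing in the independent Poisson counts at the points of $X$. The numbers of outer and inner sample points with vectors in $H$ are independent Poisson variables. Their means are $a=m(1-\eta)/q$ and $b=m\rho$, and both tend to zero. Moreover, $d$ uniform vectors of $H$ span it with probability tending to 1. Hence

$$P(E_H)\sim p:=\frac{a^d}{d!}\cdot\frac{b^r}{r!}.$$

There are $(1+o(1))q^d$ hyperplanes, so $\sum_HP(E_H)\sim\lambda$.

Let $H\ne H'$. Count the pairs consisting of a $d$-set of outer sample points with vectors in $H$ and another with vectors in $H'$. Sorting the pairs by the size of their intersection, we find that their expected number is

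$$\sum_{j=0}^d\frac{(a/q)^j\,a^{2(d-j)}}{j!\,((d-j)!)^2}\le\Big(\frac{a^d}{d!}\Big)^2e^{d^2/(aq)}.$$

The same computation applies to $r$-sets of inner points, which are independent of the outer ones. Thus

$$P(E_H\cap E_{H'})\le p^2\exp\Big(\frac{d^2}{m(1-\eta)}+\frac{r^2}{m\eta}\Big)=(1+o(1))p^2.$$

The covariances in (7.1) therefore add up to $o(\lambda^2)$. So in the Poisson sample some hyperplane is successful with probability at least $1-e^{-\lambda}-o(\lambda)$.

Samples with more than $n$ points contribute to this probability at most

$$\sum_{l>n}P(\Pi_m=l)\binom lu\binom ud\rho^r=\frac{m^u\rho^r}{d!\,r!}P(\Pi_m>n-u)=o(\lambda).$$

The probability of success increases with the sample size, so (4.1) completes the proof. ∎

*Proof of part (a).* Put $\lambda_v=\binom nv\binom vd\rho^{v-d}$. Then $\lambda_u=\lambda$ and $\lambda_{v+1}\le n\rho\lambda_v$. Lemma 7.1 and (3.1) give

$$Q\le\Big(1+\frac{e\,n^{7/2}\rho}{1-n\rho}\Big)\frac{\lambda}{1-n\rho}\le(1+4n^{7/2}\rho)\lambda,$$

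since $n\ge2$ and $n\rho\le1/8$.

For the lower bound we may assume $n\sqrt\rho<1/4$. Apply Lemma 7.2 with a prime $q\in[\rho^{-1/2},2\rho^{-1/2}]$. Since $d\le n/2$, each of the first two error terms is at most $n\sqrt\rho$. Since $r\ge d$, the third is at most $(2n\sqrt\rho)^d\le2n\sqrt\rho$. ∎

*Proof of part (b).* By Theorem A, $\Lambda_v\sim\lambda_v$ uniformly in $v$. In particular $\sum_{v>u}\Lambda_v=o(\lambda)$. Passing to subsequences, it suffices to treat two cases.

Suppose first that $n$ is bounded, or that $n\to\infty$ and $r\ge(d+1)\log n$. Choose a prime $q\in[\sqrt{n/\rho},2\sqrt{n/\rho}]$. Then $q\rho$, $n/q$ and $n^d(1/q+n\rho)^r$ all tend to zero. So does $\lambda\le n^d(n\rho)^r$. Lemmas 7.1 and 7.2 give $Q\sim\lambda\sim1-e^{-\lambda}$.

Suppose next that $n\to\infty$ and $r<(d+1)\log n$. If $\lambda$ is bounded, Lemmas 7.1 and 7.3 give $Q=1-e^{-\lambda}+o(\lambda)$, which is the claim. If $\lambda\to\infty$, decrease $\rho$ until $\lambda$ equals a given constant $t$. This does not increase $Q$, so $\liminf Q\ge1-e^{-t}$ for every $t$. Hence $Q\to1$. ∎

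## 8. The proof of Theorem B

Write $c=c(K,u)$. For the upper bound apply Lemma 6.3 with $k=u$ and $z=t/\rho$, where $t$ attains the minimum that defines $c$. We have

$$E\Delta(\Pi_z)\le B\,E\max(1,\Pi_z)^K=(1+o(1))Bz^K,$$

uniformly in $B$. Thus $\alpha_u\le(1+o(1))\,cB\rho^{u-K}$. A union bound over the $u$-subsets of the sample completes this half.

For the lower bound fix $0<\delta<1$ and put

$$p=\frac\rho{1+\delta},\qquad\gamma=\tfrac12\min(1,u-K),\qquad M=\lceil p^{\gamma-u}\rceil.$$

Let $\mu$ be uniform on a set $X$ of $\lceil p^{-3}\rceil$ points. Form sets $C_1,\dots,C_M$ by putting each point into each set independently with probability $p$. By Chernoff's inequality, with probability tending to 1,

$$(1-\delta)p\le\mu(C_i)\le\rho\quad\text{and}\quad\mu(C_i\cap C_j)\le2p^2\qquad\text{for all }i\ne j. \tag{8.1}$$

Put $p'=-\log(1-p)$ and $B_0=M(p')^K/c$. Then $B_0$ has the order of $p^{-(u-K-\gamma)}$, a positive power of $1/p$.

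Fix an $m$-point set $Y\subset X$. The number of $i$ with $|C_i\cap Y|\ge u$ is binomial, with mean at most $MP(\Pi_{mp'}\ge u)\le B_0m^K$. It exceeds $(1+\delta)B_0m^K$ with probability at most $e^{-\delta^2B_0m/3}$. Since $\sum_{m\ge1}|X|^me^{-\delta^2B_0m/3}\to0$, we can fix a class that satisfies (8.1) and for which this excess occurs for no $Y$.

There are at most $um^{u-1}$ traces with fewer than $u$ points. For $m\le c^{1/K}/p$, the ratio of this number to $B_0m^K$ is $O(p^{u-K-\gamma}+p^{1-\gamma})=o(1)$. For larger $m$ the whole class has only $M\le B_0m^K$ members. So, for small $\rho$, the class is admissible with $B=(1+2\delta)B_0$.

By (8.1), two given sets both contain $u$ sample points with probability $O(p^{2u})$. Bonferroni's inequality gives

$$P\Big(\max_iS_n(1_{C_i})\ge u\Big)\ge M\binom nu(1-\delta)^up^u(1-\rho)^n-O(M^2p^{2u}).$$

The last term is negligible because $Mp^u\to0$. Divide by $B\rho^{u-K}$, let $\rho\to0$, and then let $\delta\to0$. ∎

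**Remark.** We have not determined the sharp constant under the covering condition of (1.1) alone, nor the asymptotics of $Q$ when $d$ grows and $u<2d$. We also do not know whether $A(d,k,\rho)\le\binom kd\rho^{k-d}$ holds for every $\rho$ without an error term.
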